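# The Impact of Batch Learning in Stochastic Linear Bandits Is Additive for Every Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batched bandits, an agent sees its rewards only once every $b$ rounds. We ask what this costs an arbitrary online policy in a $d$-dimensional stochastic linear bandit. Earlier answers for general policies either multiply the regret by a factor that grows with $b$, or add $b$ times the number of arms. We show that the cost is additive and is governed by the dimension. With Gaussian noise and a compact action set, every online policy has a batch version whose actions, after fewer than $(b+1)(d+1)$ initial rounds, have *exactly* the law of the online actions, under every parameter and for all time. For arbitrary sequences of decision sets, it suffices to set aside $\tilde O(bd)$ rounds. The same holds for unknown sub-Gaussian noise, if the policy is run at a polylogarithmically larger noise level. We prove nearly matching lower bounds. We also show that $\tilde\Theta(d)$ batches are necessary and sufficient to come within a factor of two of every online policy on a fixed action set.

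## I. Introduction

Most bandit policies are designed for the *online* setting, where each reward is seen before the next decision. In recommender systems, marketing campaigns and clinical trials, rewards instead arrive in groups. A practitioner who has a good online policy therefore needs to know how to run it in batches, and how much will be lost.

Provodin, Gajane, Pechenizkiy and Kaptein [1] posed this question in a *policy-agnostic* form. They freeze the decision rule of a policy $\pi$ within each batch. Under informativeness, sublinearity and monotonicity assumptions, they bound the resulting regret by $bR_{n/b}(\pi)$. For a policy with regret of order $\sqrt n$, this loses a factor $\sqrt b$. They suggest that simulated experience within a batch might give tighter bounds.

We show that simulated experience removes the multiplicative loss, with no assumption on the policy. The agent keeps a small *reservoir* of data that the policy has not seen. When the policy chooses an action, the agent plays it and immediately splits off from the reservoir a synthetic reward with the correct distribution. When the real reward arrives, it goes into the reservoir and restores exactly the information that was removed. The reservoir is therefore paid for only once.

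The contributions are as follows.

1. For Gaussian noise and a fixed action set, we simulate every online policy exactly after $O(bd)$ initial rounds (Section III-A).
2. For fixed or i.i.d. decision sets, we run every policy in $\tilde O(d/\varepsilon)$ batches while losing a factor $1+\varepsilon$ on each instance (Section III-B).
3. We extend the simulation to arbitrary sequences of decision sets and unknown sub-Gaussian noise, which is the model of [1] (Section III-C).
4. We show that the overhead $bd$ and the batch count $d$ are optimal in general, up to logarithms (Section III-D).

### A. Related work

Most results on batches and delays concern particular algorithms. For changing decision sets, optimistic algorithms pay an additive $\tilde O(bd)$ [2], [3]. For fixed action sets, $O(\log\log n)$ batches suffice for near-minimax regret [4], and elimination algorithms pay a dimension-free price for delay [5], [6]. These results recover worst-case rates. They do not preserve the performance of a given policy, which may exploit a prior or additional structure.

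The closest work is the queue reduction of Joulani, György and Szepesvári [7]; see also [8]. It stores the rewards of each arm and replays them to an arbitrary policy, at an additive cost of order $Kb$ for $K$ arms. It does not cover infinite or changing action sets. Our reservoir is a linear counterpart of these queues, with $d$ in place of $K$. The reduction of Yang et al. [5] covers linear bandits, but needs a base policy that already uses few batches. Sugiura, Takeuchi and Takeno [9] impute pending rewards by posterior samples. Their Bayesian bound needs a condition on the base policy and has a penalty that grows with the horizon. Maiti, Xu and Jamieson [10] separate adaptive from one-batch designs in linear best-arm identification, whereas our lower bound applies to nearly $d$ batches.

Several ingredients come from earlier work.

- Splitting a Gaussian observation is classical in the comparison of linear experiments [11] and in data fission [12]. Adaptive Gaussian queries are simulated from a single Gaussian observation in differential privacy [13].
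- An initial design that limits the information in each batch appears in [14]. Counting updates by determinants appears in [15].
- Reductions between noise models through signed kernels are developed in [16].
- Our lower bound combines pointer chasing [17] with resilient functions built from linear codes [18].

To our knowledge, the reusable reservoir and the resulting simulation theorems are new.

## II. Problem formulation

### A. Decision procedure and rewards

In round $t=1,\dots,n$, the agent sees a nonempty compact set $\mathcal A_t\subset\mathbb R^d$, chooses $A_t\in\mathcal A_t$, and earns
$$X_t=\langle\theta,A_t\rangle+\eta_t .$$
We assume $\|\theta\|_2\le1$ and $\|a\|_2\le L$ for all actions. Let $\Delta$ bound the gaps $\langle\theta,a-a'\rangle$ for $a,a'\in\mathcal A_t$. The decision sets are either fixed in advance or i.i.d., and are revealed one at a time.

The noise is *Gaussian* if the $\eta_t$ are independent $N(0,1)$ variables. It is *sub-Gaussian* if each $\eta_t$ is drawn from an unknown law satisfying $\mathbb E e^{x\eta_t}\le e^{x^2/2}$ for all $x$. This law has mean zero, and may depend on $A_t$ and on all earlier actions and rewards.

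An online policy $\pi$ maps the history and the current decision set to a distribution over actions. Its regret is
$$R_n(\pi,\theta)=\mathbb E\sum_{t=1}^n\max_{a\in\mathcal A_t}\langle\theta,a-A_t\rangle .$$

### B. Sequential batch learning

The rounds are divided into batches of size $b$, and a *batch policy* may use only the rewards of completed batches. As in [2], it may use its own earlier actions in the current batch.

A policy is *$b$-lagged* if $A_t$ uses only the rewards of rounds up to $t-b$. Such a policy is a batch policy. It also works under any pattern of delays in which $X_t$ arrives before round $t+b$.

Our batch policies run $\pi$ internally and give it synthetic rewards $Y_t$. We call the record shown to $\pi$ the *synthetic history*.

### C. Preliminaries

Write $\|a\|_V^2=a^\top Va$, and let TV denote total variation distance. A *reservoir* is a pair $(W,S)$ with $W\succ0$ and $S\in\mathbb R^d$. It is *valid given* a $\sigma$-field $\mathcal F$ if $W$ is $\mathcal F$-measurable and
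$$S\mid\mathcal F\sim N(W\theta,W).$$
We use two operations, neither of which requires knowing $\theta$.

- **Deposit**$(a,w,Y)$ replaces $(W,S)$ by $(W+waa^\top,\ S+wYa)$.
- **Withdraw**$(a,w)$ is allowed when $W-waa^\top\succ0$, or equivalently $w\|a\|^2_{W^{-1}}<1$. Using fresh randomness, it outputs
$$Y=a^\top W^{-1}S+\xi,\qquad \xi\sim N\big(0,\ w^{-1}-\|a\|^2_{W^{-1}}\big),$$
and replaces $(W,S)$ by $(W-waa^\top,\ S-wYa)$.

**Lemma II.1.** *Let the reservoir be valid given $\mathcal F$, and let $a$ and $w>0$ be $\mathcal F$-measurable.*

1. *The output of an allowed withdrawal has law $N(\langle\theta,a\rangle,1/w)$ given $\mathcal F$. The new reservoir is valid given $\mathcal F$ and $Y$.*
2. *If $Y$ has law $N(\langle\theta,a\rangle,1/w)$ given $\mathcal F$ and $S$, then the reservoir after depositing $Y$ is valid given $\mathcal F$.*

*Proof.* Condition on $\mathcal F$. In a withdrawal, $(S,Y)$ is jointly Gaussian, with $\mathbb EY=\langle\theta,a\rangle$, $\operatorname{Var}Y=1/w$ and $\operatorname{Cov}(S,Y)=a$. Put $S'=S-wYa$ and $W'=W-waa^\top$. Then
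$$\mathbb ES'=W'\theta,\qquad \operatorname{Cov}(S')=W',\qquad \operatorname{Cov}(S',Y)=0 .$$
Hence $S'$ is independent of $Y$, which proves the first claim. The second follows by adding independent Gaussian vectors. ∎

When no initial data are available, we use a *cold start*: $W=\lambda I$ and $S\sim N(0,\lambda I)$, with $\lambda=n^{-2}$. By Pinsker's inequality, this is within total variation $\sqrt\lambda\|\theta\|_2/2\le1/(2n)$ of a valid reservoir.

For $U\succ0$ and $w_i\ge0$, we will use the standard inequalities
$$aa^\top\preceq\|a\|^2_{U^{-1}}U,\qquad \frac{\det(U+\sum_iw_ia_ia_i^\top)}{\det U}\ge1+\sum_iw_i\|a_i\|^2_{U^{-1}}. \tag{1}$$
For at most $n$ actions with weights $w_i\le1$, the AM–GM inequality gives
$$\log\frac{\det(\lambda I+\sum_iw_ia_ia_i^\top)}{\det(\lambda I)}\le\Gamma:=d\log\Big(1+\frac{n^3L^2}{d}\Big). \tag{2}$$

## III. Batch learning for arbitrary linear bandit policies

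### A. Linear bandits with a fixed action set

We begin with the case where the simulation is exact. It needs no bound on $\|\theta\|_2$ and no knowledge of the horizon.

**Theorem III.1.** *Suppose the noise is Gaussian and $\mathcal A_t=\mathcal A$ for all $t$. Put $n_0=(b+1)d+b-1$. For every online policy $\pi$ there is a $b$-lagged policy $\pi^b$ with the following property. For every $\theta$, the sequence $(A_t,Y_t)_{t>n_0}$ has exactly the law of the history of $\pi$ run online. In particular, for all $n$ and $\theta$,*
$$R_n(\pi^b,\theta)\le R_n(\pi,\theta)+(b+1)(d+1)\Delta .$$

We may assume that $\mathcal A$ spans $\mathbb R^d$, since otherwise we work in its span.

> **Algorithm 1: Exact simulation**
>
> 1. Let $N=(b+1)d$. Play $x_1,\dots,x_N\in\mathcal A$ chosen to maximize the determinant of $U=\sum_ix_ix_i^\top$. Then play arbitrarily for $b-1$ rounds.
> 2. Set $(W,S)=(U,\sum_{i\le N}X_ix_i)$.
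> 3. In each round $t>n_0$:
>    - if $t-b>n_0$, call Deposit$(A_{t-b},1,X_{t-b})$;
>    - draw $A_t$ from $\pi$, given the synthetic history, and play it;
>    - set $Y_t=$ Withdraw$(A_t,1)$ and append $(A_t,Y_t)$ to the synthetic history.

*Proof.* **Step 1 (Initial design).** We use the usual exchange argument for determinant-maximizing designs; see [19]. Fix $a\in\mathcal A$ and let $\ell=\|a\|^2_{U^{-1}}$. Replacing $x_i$ by $a$ cannot increase the determinant, so
$$(1+\ell)\big(1-\|x_i\|^2_{U^{-1}}\big)+(a^\top U^{-1}x_i)^2\le1 .$$
Summing over $i$ gives $(1+\ell)(N-d)+\ell\le N$. Hence $\ell\le d/(N-d+1)<1/b$.

**Step 2 (Every withdrawal is allowed).** The deposit for round $s$ adds back the matrix $A_sA_s^\top$ that was withdrawn in round $s$. After any withdrawal, $W$ therefore equals $U$ minus at most $b$ such matrices. By Step 1 and (1), this is positive definite.

**Step 3 (Law throughout the horizon).** We show by induction that the reservoir is valid given the synthetic history. This holds initially.

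Everything computed before $X_{t-b}$ is deposited is a function of earlier rewards and the agent's randomness. Thus $\eta_{t-b}$ is independent of the reservoir and the synthetic history, and the deposit preserves validity by Lemma II.1. Drawing $A_t$ uses only the synthetic history and fresh randomness, so it preserves validity too.

By Lemma II.1, $Y_t$ has law $N(\langle\theta,A_t\rangle,1)$ given the synthetic history and $A_t$. The reservoir remains valid after $Y_t$ is appended. These conditional laws are exactly those of the online interaction. Finally, the first $n_0$ rounds cost at most $n_0\Delta$, and regret is nondecreasing in the number of rounds. ∎

### B. Linear bandits with i.i.d. decision sets

If the reservoir grows, the batches can grow with it. We achieve this by hiding a small fraction of the rounds from $\pi$.

**Theorem III.2.** *Suppose the noise is Gaussian and the decision sets are i.i.d. from an unknown distribution. Let $\pi$ be an online policy and $0<\varepsilon\le1$.*

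1. *There is a policy $\pi'$ that chooses when its batches end, uses at most $1+4\Gamma/\varepsilon$ batches in expectation, and satisfies, for every $\theta$,*
$$R_n(\pi',\theta)\le(1+\varepsilon)R_n(\pi,\theta)+\Delta .$$
2. *With prescribed batches of size $b$, the same regret bound holds with an additional term $4b\Gamma\Delta/\varepsilon$.*
3. *For a fixed action set, regret at most $2R_n(\pi,\theta)+\Delta$ is attained with at most $1+\Gamma/\log2$ batches on every run.*

*Proof.* Use a cold start. In each round, draw $A_t$ from $\pi$, given the synthetic history and $\mathcal A_t$, and play it. Toss an independent coin $\chi_t\in\{0,1\}$ with mean $p=\varepsilon/(1+\varepsilon)$. If $\chi_t=1$, leave the synthetic history unchanged. Otherwise append the round with reward Withdraw$(A_t,1)$.

Let $U$ be the value of $W$ at the start of the current batch, and put $m_t=\min\{1,\|A_t\|^2_{U^{-1}}\}$. Close the batch as soon as the sum of its $m_t$ reaches $1$. In the closing round, first deposit all real rewards of the batch with weight $1$, and only then make that round's withdrawal, if there is one.

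**Step 1 (Within a batch).** Before the closing round, the values $\|A_t\|^2_{U^{-1}}$ sum to less than $1$. The withdrawals are therefore allowed by (1). After the deposits we have $W\succeq U+A_tA_t^\top$, so the last withdrawal is allowed too. The next batch starts with the matrix $U+\sum_t\chi_tA_tA_t^\top$, where the sum is over the batch.

The real noise of a batch is not used before the batch closes. By Lemma II.1, a reservoir that starts valid therefore stays valid given all decision sets, actions, coins and synthetic rewards so far.

**Step 2 (Number of batches).** Every batch, including an unfinished last one, has $\sum m_t\le2$. Since $\log(1+x)\ge x/2$ on $[0,2]$, inequalities (1) and (2) give $\sum_{t\le n}\chi_tm_t\le2\Gamma$. Taking expectations yields
$$\mathbb E\sum_{t\le n}m_t\le 2\Gamma/p\le4\Gamma/\varepsilon .$$
Each closed batch contributes at least $1$ to this sum.

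**Step 3 (Regret throughout the horizon).** Suppose first that the initial reservoir is valid. Continue the process until the synthetic history has length $n$, which can only increase the regret. This history has the online law. Each step of $\pi$ is attempted a geometric number of times, with mean $1+\varepsilon$, and the coins are independent of the attempts. The total regret is thus $(1+\varepsilon)R_n(\pi,\theta)$. The cold start changes the regret of the first $n$ rounds by at most $n\Delta/(2n)$. This proves the first claim.

For the second claim, whenever $\pi'$ closes a batch, play arbitrarily until the prescribed batch ends, and discard those rounds. This costs at most $b\Delta$ each time. The retained decision sets are still i.i.d., because a round is discarded before its set is seen.

For the third claim, replace the coins by playing each action twice and hiding the second play. Count $m_t$ once per pair, and close a batch only after a complete pair. By (1), each closed batch then at least doubles $\det U$. ∎

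### C. Linear bandits with arbitrary decision sets and sub-Gaussian noise

Two difficulties arise in the general model. Future decision sets are unknown, so the reservoir must be filled as new directions appear. Real rewards are not Gaussian, so they cannot be deposited directly.

For Gaussian noise put $\sigma=1$. For sub-Gaussian noise put
$$J=\lceil\log(8n^2)\rceil,\qquad \sigma=60J^{3/2}.$$
In both cases let $\beta=\max\{2b,\sigma^2\}$. For $\mathcal I\subset[n]$, let $R^\sigma_{\mathcal I}(\pi,\theta)$ be the regret of $\pi$ run online on the subsequence $(\mathcal A_t)_{t\in \mathcal I}$, with independent $N(0,\sigma^2)$ noise.

**Theorem III.3.** *For every online policy $\pi$ there is a $b$-lagged policy $\pi^b$ with the following property. For every sequence of decision sets there is a set $\mathcal I\subset[n]$, independent of $\pi$ and $\theta$, such that $n-|\mathcal I|\le3\beta\Gamma$. For every $\theta$, the law of $(A_t,Y_t)_{t\in \mathcal I}$ is within total variation $1/n$ of the online history that defines $R^\sigma_{\mathcal I}(\pi,\theta)$. In particular,*
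$$R_n(\pi^b,\theta)\le R^\sigma_{\mathcal I}(\pi,\theta)+(3\beta\Gamma+1)\Delta .$$

> **Algorithm 2: Simulation with reserve rounds**
>
> Use a cold start and set $U=\lambda I$. In each round $t$:
>
> 1. If $s=t-b\ge1$, call Absorb$(A_s,w_s,X_s)$. If $s$ was a reserve round, also add $w_sA_sA_s^\top$ to $U$.
> 2. Set $\ell_t=\max_{a\in\mathcal A_t}\|a\|^2_{U^{-1}}$ and $w_t=\sigma^{-2}/\max\{1,\ell_t\}$.
> 3. If $\ell_t>\sigma^2/\beta$, this is a *reserve round*. Play a maximizer, with fixed tie-breaking, and hide the round from $\pi$.
> 4. Otherwise $t\in \mathcal I$. Draw $A_t$ from $\pi$, play it, and give $\pi$ the reward $Y_t=$ Withdraw$(A_t,\sigma^{-2})$.

The procedure **Absorb**$(a,w,X)$ increases $W$ by $waa^\top$.

- For Gaussian noise, it adds independent $N(0,1/w-1)$ noise to $X$ and deposits the result with weight $w$.
- For sub-Gaussian noise, it does nothing if $a=0$. Otherwise it sets $\tau^2=2\|a\|^2_{W^{-1}}$ and $G=$ Withdraw$(a,\tau^{-2})$. It then computes $G'=$ Amplify$(G,X)$ and calls Deposit$(a,\tau^{-2}+w,G')$.

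Amplify is constructed in Theorem III.4 below, whose proof is independent of the present one.

*Proof.* **Step 1 (All operations are allowed).** If $s\in \mathcal I$, then $\ell_s\le1$ and $w_s=\sigma^{-2}$. Absorption therefore restores the matrix withdrawn in round $s$. Between the numbered steps of the algorithm,
$$W=U-\sum_s\sigma^{-2}A_sA_s^\top,$$
where the sum is over the at most $b$ rounds of $\mathcal I$ that have been played but not absorbed. Since $U$ only increases, (1) bounds each summand by $U/\beta$. Thus $W\succeq U/2$, and the withdrawals are allowed.

In the sub-Gaussian case, the absorption of round $s$ has $\tau^2\le4\ell_s$. Hence
$$w_s(1+\tau^2)\le5/\sigma^2=1/(720J^3),$$
as Theorem III.4 requires.

**Step 2 (Number of reserve rounds).** The matrix $U$, the reserve actions and the set $\mathcal I$ are determined by the decision sets. Let $N_j$ be the number of reserve rounds in batch $j$. Let $V_j$ be $\lambda I$ plus the sum of $w_tA_tA_t^\top$ over the reserve rounds of batches $1,\dots,j$, with $V_{-1}=V_0=\lambda I$.

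Throughout batch $j$ we have $U\succeq V_{j-2}$. Each of its reserve rounds therefore satisfies
$$w_t\|A_t\|^2_{V_{j-2}^{-1}}\ge w_t\ell_t=\sigma^{-2}\min\{1,\ell_t\}\ge1/\beta .$$
By (1), and since $N_j/\beta\le1/2$,
$$\log\det V_j-\log\det V_{j-2}\ge\log(1+N_j/\beta)\ge\frac{2N_j}{3\beta}.$$
By (2), the left sides sum to at most $2\Gamma$. Hence $\sum_jN_j\le3\beta\Gamma$.

**Step 3 (Law throughout the horizon).** Call the synthetic history together with the reservoir the *state*. Let $P_i$ be its law after $i$ operations, where an operation is an absorption or a round of $\pi$. Let $Q_i$ be the ideal law, under which the synthetic history has the online law and the reservoir is valid given it. Initially $\mathrm{TV}(P_0,Q_0)\le1/(2n)$. By Lemma II.1, rounds of $\pi$ and Gaussian absorptions map $Q_i$ to $Q_{i+1}$.

Consider a sub-Gaussian absorption of round $s$. The state just before it depends only on rewards before round $s$ and on the agent's randomness. The conditional law of $\eta_s$ given this state is thus a mixture of 1-sub-Gaussian laws, and is itself 1-sub-Gaussian. Fix a version with this property at every state. It defines a Markov kernel $T$ on states with $P_{i+1}=P_iT$.

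Now apply $T$ to $Q_i$. Condition on the synthetic history and on the reservoir left after $G$ is withdrawn. By Lemma II.1, $G\sim N(\langle\theta,A_s\rangle,\tau^2)$. Given $G$ as well, $\eta_s$ is still 1-sub-Gaussian, because the withdrawal uses only the state and fresh randomness. Theorem III.4 and Lemma II.1 then give $\mathrm{TV}(Q_iT,Q_{i+1})\le4e^{-J}$. Consequently,
$$\mathrm{TV}(P_{i+1},Q_{i+1})\le\mathrm{TV}(P_i,Q_i)+\frac1{2n^2}.$$
There are at most $n$ absorptions, so the total error is at most $1/n$. The regret bound follows because the sum of gaps over $\mathcal I$ lies in $[0,n\Delta]$. ∎

**The Amplify procedure.** We need to make a Gaussian observation $G$ more precise, and keep it Gaussian, using one reward $X$ of unknown law. We move $G$ by a random amount whose density is affine in $X$, apart from rare clipping. The law of the result then depends on the noise only through its mean.

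**Theorem III.4.** *Let $J\ge1$ be an integer, and let $\tau,w>0$ satisfy $w(1+\tau^2)\le1/(720J^3)$. There is a randomized map $(G,X)\mapsto G'$, depending only on $J,\tau,w$, with the following property. If $G\sim N(\mu,\tau^2)$ and $X-\mu$ is 1-sub-Gaussian given $G$, then the law of $G'$ is within total variation $4e^{-J}$ of $N(\mu,(\tau^{-2}+w)^{-1})$.*

*Proof.* Put
$$g=\frac{G-\mu}\tau,\qquad r=\frac{X-G}\tau,\qquad v^2=1+\tau^{-2},\qquad\kappa=\frac{w\tau^2}{1+w\tau^2}.$$
The variable $r$ is observable, satisfies $\mathbb E[r\mid g]=-g$, and has $\mathbb Ee^{xr}\le e^{v^2x^2/2}$. We will output $G'=G+\tau\xi$, where $g+\xi$ is close in law to $N(0,1-\kappa)$. Let $\phi$ and $\phi_*$ be the densities of $N(0,1)$ and $N(0,1-\kappa)$.

Set $u=\sqrt{10\kappa}$, $h=Ju$ and $B=v\sqrt{2J}$. Since $\kappa v^2\le1/(720J^3)$, we have
$$6hB\le1,\qquad h\le1,\qquad u^{-2}\ge72J^3. \tag{3}$$

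**Step 1 (A signed measure that reduces the variance).** Expand
$$\exp\big(\tfrac15\arcsin^2\sqrt x\big)=\sum_{j\ge0}c_jx^j,\qquad 0\le x\le1 .$$
The coefficients are nonnegative, $c_0=1$, and evaluation at $x=1$ gives $\sum_jc_j<2$. Define
$$\nu=\tfrac12\delta_0-\tfrac14\delta_u-\tfrac14\delta_{-u},\qquad\psi=\sum_{j=0}^Jc_j\nu^{*j}.$$
The signed measure $\psi$ is symmetric and supported on $[-h,h]$. It has total mass $1$ and variation norm at most $2$.

The Fourier transform of $\nu$ is $\sin^2(u\omega/2)$. For $|\omega|\le1/u$ this is at most $1/4$, and the full series at this point equals $e^{\kappa\omega^2/2}$. The transforms of $\phi*\psi$ and $\phi_*$ therefore differ there by at most $4^{-J}e^{-\omega^2/2}$. For $|\omega|>1/u$, they differ by at most $3e^{-\omega^2/4}\le3e^{-9J}e^{-\omega^2/8}$, by (3). Fourier inversion gives
$$\|\phi*\psi-\phi_*\|_\infty\le4^{-J}.$$
The integral of $|\phi*\psi-\phi_*|$ over $|z|\le1+\sqrt{2J}$ is thus at most $2(1+\sqrt{2J})4^{-J}\le4e^{-J}$. Outside this interval, Gaussian tails and $h\le1$ bound it by $3e^{-J}$. Hence
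$$\|\phi*\psi-\phi_*\|_1\le7e^{-J}. \tag{4}$$

**Step 2 (Realizing the signed measure).** Let $k_0$ be the uniform density on $[-h,h]$, and put
$$k_1(x)=\psi((-\infty,x])-\int_{-\infty}^xk_0(y)\,dy .$$
The function $k_1$ vanishes outside $[-h,h]$, is odd almost everywhere, and satisfies $|k_1|\le3$. By (3), $B|k_1|\le k_0$.

Let $\bar r$ be $r$ clipped to $[-B,B]$. Then $k_0+\bar rk_1$ is a probability density, and we draw $\xi$ from it. The density of $g+\xi$ is
$$f(z)=\mathbb E\big[k_0(z-g)+\bar r\,k_1(z-g)\big].$$
Since $\mathbb E[r\mid g]\phi(g)=\phi'(g)$, replacing $\bar r$ by $r$ turns this expression into
$$\phi*k_0+\phi'*k_1=\phi*k_0+\phi*(\psi-k_0)=\phi*\psi .$$
Therefore
$$\|f-\phi*\psi\|_1\le\|k_1\|_1\,\mathbb E|r-\bar r|\le\frac1B\int_B^\infty2e^{-x^2/(2v^2)}dx\le e^{-J}.$$
Together with (4), this gives $\frac12\|f-\phi_*\|_1\le4e^{-J}$. ∎

### D. Lower bounds

The first part of the next theorem is a rescaled form of the orthogonal-context construction of [2]. The second part concerns a fixed action set, where the *minimax* price of delay is dimension-free. It shows that competing with a given policy is harder.

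**Theorem III.5.** *The following hold with Gaussian noise, $L=\sqrt d$ and all mean rewards in $[-1,1]$.*

1. *For all $b$ and $d$, there are a sequence of $n=bd$ decision sets and a finite parameter set $\Theta$ with the following properties. One online policy has regret at most $3d$ on every subsequence, for every $\theta\in\Theta$. Every batch policy has regret at least $bd$ for some $\theta\in\Theta$.*
2. *Let $d$ be sufficiently large and $\log^2d\le b\le d/\log^3d$. There are a finite action set, a finite parameter set $\Theta$ and an integer $M\ge d/(400\log^3d)$ with the following properties at horizon $n=bM$. One online policy has regret at most $n/5$ for every $\theta\in\Theta$. Every policy with at most $M$ batches, even of adaptively chosen sizes, has regret at least $3n/5$ for some $\theta\in\Theta$.*

The second part forces an additive loss of at least $bd/(1000\log^3d)$. It also shows that the batch count in Theorem III.2(3) is optimal up to logarithms.

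*Proof of 1.* In batch $j$ offer $\{\pm\sqrt d\,e_j\}$, and take $\Theta=\{\pm d^{-1/2}\}^d$. For uniform $\theta$, a batch policy earns $0$ in expectation, while the optimal action earns $1$ per round. An online policy can follow the estimated sign of the current coordinate, guessing at random initially. After $i$ observations it errs with probability at most $\frac12e^{-i/2}$. Its regret per coordinate is at most $\sum_{i\ge0}e^{-i/2}<3$. ∎

*Proof of 2.* All asymptotic statements are as $d\to\infty$, uniformly in $b$.

**Step 1 (The instance).** Choose $k=2^{q-1}$ with $\log^2d\le k<2\log^2d$, and put
$$D=2\Big\lceil\frac d{\log^3d}\Big\rceil,\quad M=\Big\lfloor\frac D{400}\Big\rfloor,\quad m=\Big\lfloor\frac n{20qD}\Big\rfloor,\quad\gamma^2=\frac{2\log(20qD)}m .$$
For large $d$,
$$qkD+D/2\le d,\qquad\gamma\le\tfrac1{10},\qquad \frac{2\sqrt n}D\le\tfrac1{10},\qquad n\gamma^2=O(qD\log d). \tag{5}$$

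There are $D$ levels, each with $k$ cells. Cell $(l,i)$ stores $q$ bits: a *pointer* $\rho_l(i)\in[k]$ and a *payload* bit $x_{l,i}$. The $\rho_l$ are independent uniform permutations, and the payloads are independent uniform bits. The *path* consists of the cells $(l,i_l)$, where $i_1=1$ and $i_{l+1}=\rho_l(i_l)$.

By the Gilbert–Varshamov bound, for large $D$ there is a binary $(D/2)\times D$ matrix $C$ such that every nonempty sum of its rows has more than $D/10$ ones. Define the *secret* $\zeta\in\{\pm1\}^{D/2}$ to be $C(x_{l,i_l})_{l\le D}$, computed modulo $2$ and written as signs.

Let $\theta$ list the stored bits as signs, followed by $\zeta$ and then zeros, all multiplied by $d^{-1/2}$. There are two kinds of actions.

- Each stored bit has a *probe*, equal to $\gamma\sqrt d$ times its coordinate vector. Its mean is $\pm\gamma$.
- Each $z\in\{\pm1\}^{D/2}$ gives an *answer*, equal to $(2\sqrt d/D)z$ on the coordinates of the secret. Its mean is $(2/D)\langle z,\zeta\rangle$.

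The optimal mean is $1$.

**Step 2 (The online policy).** Follow the path, reading each bit as the sign of the sum of $m$ probe rewards. Then compute the secret and play it. Reading takes $qDm\le n/20$ rounds and fails with probability at most $qDe^{-m\gamma^2/2}=1/20$. Since gaps are at most $2$, the regret is at most $n/5$.

**Step 3 (From rewards to opened cells).** Fix a policy with at most $M$ batches. We compare the model above with a *null model*, in which $\zeta$ is uniform and independent of all cells.

Let $t_0=\lfloor(1600q\gamma)^{-2}\rfloor$. The two possible laws of the first $t_0$ rewards of a probe are at total variation distance $p\le\gamma\sqrt{t_0}$. They can therefore be written as $(1-p)\nu_0+p\nu_\pm$, where $\nu_0$ does not depend on the bit. Toss an independent coin for each probe to select the component.

A cell is *requested* at stage $0$ if one of its probes selects $\nu_\pm$. It is requested at stage $j\ge1$ if one of its probes is played for the $(t_0+1)$-st time in batch $j$. At each stage we *open* the requested cells, revealing their contents. Once more than $k/2$ cells of a level have been requested, we open that entire level.

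All rewards can be generated from $\zeta$, the opened contents and independent auxiliary randomness. The actions of a batch are determined before its rewards are seen. Thus the set of cells opened at a stage is determined before any of them is opened. In the null model, the total number $O$ of opened cells satisfies
$$\mathbb E\,O\le2\Big(kDq\gamma\sqrt{t_0}+\frac n{t_0+1}\Big). \tag{6}$$

**Step 4 (Few cells of the path are opened).** Work in the null model, and let $Z$ count the path cells that are open after stage $M$. Call the first closed cell of the path the *frontier*.

Within a stage, open cells one at a time in decreasing order of level. If the frontier is to be opened, take it first within its level. When the frontier is opened, it moves past some already open cells to a later level, which this stage has already processed. Hence each stage opens at most one frontier. After stage $M$, keep opening only the frontier until the path ends. Then $Z$ is at most $M+1$ plus the total number of cells passed over.

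Just before a frontier at level $l<D$ is opened, at most $k/2$ cells of that level are open. Its pointer is therefore uniform over at least $k/2$ *candidates*, namely the cells of level $l+1$ to which no open cell points. From each candidate, follow pointers for as long as the cells are open. This gives disjoint, possibly empty, chains of open cells. The conditional expected number of cells passed over is at most $2/k$ times the total length of these chains.

No cell lies on such a chain at two different frontier openings. Indeed, at the later opening its chain would start at a higher level. That starting cell would have an open predecessor on the earlier chain, so it would not be a candidate. Cells opened after stage $M$ lie behind the frontier and are never counted. The chain lengths therefore sum to at most $O$ over all openings. By (5) and (6),
$$\mathbb EZ\le M+1+\frac2k\,\mathbb E\,O\le\frac D{400}+1+\frac D{400}+\frac{4n(1600q\gamma)^2}k\le\frac D{100}$$
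for large $d$, because $nq^2\gamma^2/k$ is at most a constant times $q^3D/\log d=o(D)$. Markov's inequality gives $\mathbb P_{\rm null}(Z>D/10)\le1/10$.

**Step 5 (Regret throughout the horizon).** Condition on the permutations and the auxiliary randomness, which have the same law in both models. Record $\zeta$ and the cells opened through stage $M$, with their payloads. A record consistent with the policy occurs exactly when $\zeta$ and the listed payloads take the listed values.

Suppose the record lists at most $D/10$ path cells. Every nonempty parity of the secret then involves an unlisted payload. The secret and the listed payloads are thus independent uniform bits in both models, and the record has the same probability in both. It follows that the two joint laws of the interaction and $\zeta$ are within total variation $1/10$.

Let $z_t$ be the answer played in round $t$, with $z_t=0$ for a probe, and put
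$$F=\frac2{nD}\sum_{t=1}^n\langle z_t,\zeta\rangle\in[-1,1].$$
In the null model, flipping $\zeta_i$ changes each mean by at most $4/D$. The Kullback–Leibler divergence between the two interactions is at most $8n/D^2$. Pinsker's inequality and (5) give $\mathbb E_{\rm null}[z_{t,i}\zeta_i]\le2\sqrt n/D\le1/10$.

Hence $\mathbb E_{\rm null}F\le1/10$, and $\mathbb EF\le3/10$ in the true model. The regret averaged over $\theta$ is at least $n(1-\gamma-\mathbb EF)\ge3n/5$. ∎

## IV. Supplementary discussions

### A. What the simulation preserves

Theorem III.1 is an equality of laws, so it transfers more than expected regret. High-probability bounds carry over with the same additive term, and instance-optimal leading constants are unchanged. An identification procedure keeps its error probability, and its stopping time increases by $n_0$ rounds.

The theorem also compares optimal policies that we cannot compute. For any prior with gaps bounded by $\Delta$, and any horizon,
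$$0\le\inf_{\text{batch }\pi'}\mathbb E_\theta R_n(\pi',\theta)-\inf_{\text{online }\pi}\mathbb E_\theta R_n(\pi,\theta)\le(b+1)(d+1)\Delta .$$

Finally, it gives a rule for choosing the batch size. If $(b+1)(d+1)\Delta\le\varepsilon R_n(\pi,\theta)$, then batching increases the regret by at most a fraction $\varepsilon$.

### B. Why the decision rule must vary within a batch

No additive theorem holds for all frozen policies. Take two arms with means $1$ and $0$. Let $\pi$ play the second arm when the length of its observed history is a perfect square, and the first arm otherwise. Its online regret is $\lceil\sqrt n\rceil$. If $b$ is a square and divides $n$, the frozen policy plays the second arm throughout $\lceil\sqrt{n/b}\rceil$ batches. Its regret is at least $\sqrt{bn}$.

### C. Scope of the assumptions

The decision sets may not react to real rewards, since they could then reveal the reservoir to $\pi$. For arbitrary sequences, the comparison is with $\pi$ on the subsequence $\mathcal I$. This suffices to transfer any guarantee that holds for all sequences of length at most $n$.

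For sub-Gaussian noise, the comparison is with Gaussian noise of standard deviation $\sigma=O(\log^{3/2}n)$. A regret guarantee that is polynomial in the noise level therefore loses a polylogarithmic factor, which is independent of $b$ and $d$.

## V. Conclusion

With Gaussian rewards and a fixed action set, batch learning amounts to a start-up delay of $O(bd)$ rounds, after which any online policy can be reproduced exactly. Versions of this statement hold for changing decision sets and sub-Gaussian noise, and the product $bd$ cannot be improved in general beyond logarithms.

Two questions remain open. The first is whether the noise level in Theorem III.3 can be reduced to $1+o(1)$ for sub-Gaussian rewards, with the same additive term. The second is the exact overhead for a fixed action set when $b$ is much larger than $d$, which Theorem III.5(2) does not cover.
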